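\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Ns}{\mathrm{N}_{\sigma}}
\newcommand{\Nb}{\overline{\mathrm{N}}}
\newcommand{\Tb}{\overline{\mathrm{T}}}
\newcommand{\tl}{\mathsf{t}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Sharp switching rates for ISS]{Sharp switching rates for input-to-state stability of switched systems with polynomial flows and a controllable mode}
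\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how often a switched nonlinear system may switch without losing input-to-state stability (ISS), for a class of families that includes polynomial strict-feedback plants under mode-dependent feedback linearization. We assume that the solutions of each subsystem are polynomials of bounded degree in the initial state and the input, and that in polynomial coordinates one ISS subsystem is either linear and controllable or fully actuated. Non-ISS subsystems are allowed, with bounded holding times. We prove that some average dwell time guarantees ISS if and only if linearly comparable ISS-Lyapunov-like functions exist, and if and only if the subsystems have a common form as a cascade of linear systems. The remaining families are classified by their algebraic entropy $h$. If $h=0$, every sublinear bound on the number of switches guarantees ISS. If $h>0$, a bound of the form $\Nb+c\ln(1+s)$ on intervals of length $s$ guarantees ISS when $c<1/h$, and fails to do so for large $\Nb$ when $c>1/h$.
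\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A \emph{switched system} is specified by a family of subsystems and a \emph{switching signal} that activates one of them at a time. Since switching can destroy stability, a basic problem is to decide how much of it a given family can bear \cite[Chapter 3]{Liberzon}. We study this problem for input-to-state stability (ISS) of nonlinear families.

The standard answer is \emph{average dwell time}: the number of switches on an interval may grow linearly with its length, at a small enough rate \cite{HM}. ISS under this constraint was established in \cite{VCL}, and unstable subsystems were admitted in \cite{ML}. Kundu, Chatterjee and Liberzon \cite{KCL} replaced the linear bound by general nonlinear ones and obtained ISS under a summability condition. All these conditions are sufficient only, and all assume that the Lyapunov functions of the subsystems are \emph{linearly comparable}, that is, $V_j\le\mu V_i$. Further sufficient conditions use state-dependent dwell times \cite{DePersis} or nonlinear comparisons between the Lyapunov functions \cite{ZT,LTL}. In the converse direction, Della Rossa and Tanwani \cite{DT} construct linearly comparable functions for systems without inputs. Their hypothesis is an estimate, valid for all signals, that depends exponentially on the number of switches.

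The nonlinear bounds of \cite{KCL} raise a question that these results leave open. \emph{For a given nonlinear family, what is the true growth rate of the number of switches that preserves ISS?} We answer it for families whose solutions are polynomials of bounded degree in the initial state and the input, provided one ISS subsystem is linear and controllable or is fully actuated. Such families arise, for instance, when each mode of a polynomial strict-feedback plant is stabilized by its own linearizing controller. Within this class, our contributions are:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item We show that linear comparability is necessary. ISS under each slow periodic signal of a simple kind, with no uniformity assumed, already implies it.
\item We identify the families to which average dwell time theory applies. They are exactly those with a common form as a cascade of linear systems with polynomial couplings.
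\item We show that there are three regimes for the admissible number of switches: linear, arbitrary sublinear, and logarithmic. No threshold such as $\sqrt s$ or $(\ln s)^2$ occurs.
\item In the logarithmic regime we find the exact constant. It is the reciprocal of the algebraic entropy of the family, the exponential rate at which the degree of the solutions grows with the number of switches.
\end{itemize}

Polynomial flows were studied in \cite{BM}, and cascades with polynomial couplings appear in the theory of finite Volterra series \cite{Crouch} and of exact Koopman linearization \cite{BC}. Algebraic entropy of a single map was introduced in \cite{BV}. Degree growth is studied for finitely generated groups of plane birational maps in \cite{LPU}, and for a single complex polynomial contraction in \cite{Korshunov}. We know of no earlier result relating it to a switching threshold.

The class of families and the constraints on the signals are set up in \S\ref{s:prelims}. The two theorems are stated in \S\ref{s:mainres} and illustrated in \S\ref{s:ex}. Consequences for average dwell time theory and for feedback linearization are drawn in \S\ref{s:discussn}, and open cases are listed in \S\ref{s:concln}. All proofs are collected in \S\ref{s:proofs}.

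{\bf Notations}: We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm. For an input $v$, $\norm{v}$ is its essential supremum and $\norm{v}_I$ is its essential supremum on $I$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The Jacobian in the state variable is $\partial_x$. A \emph{polynomial change of coordinates} is a polynomial bijection that fixes the origin and has a polynomial inverse.

\section{Preliminaries}
\label{s:prelims}
The switched system under study is
\begin{equation}
\label{e:sys}
\dot x(t)=f_{\sigma(t)}\bigl(x(t),v(t)\bigr),\qquad x(0)=x_0,\qquad t\ge0 .
\end{equation}
The state lies in $\R^d$, and the input $v$ is measurable and essentially bounded with values in $\R^m$. The index set is $\P=\{1,\dots,N\}$ with $N\ge2$, and each $f_i$ is a polynomial map with $f_i(0,0)=0$. A switching signal $\sigma:[0,+\infty[\to\P$ is right-continuous and has finitely many switches on bounded intervals. All transitions are allowed. We write $\varphi_\sigma(t,x_0,v)$ for the solution, and $\varphi_i(t,x_0,v)$ when $\sigma\equiv i$.

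\begin{definition}
The system \eqref{e:sys} is \emph{ISS} for a signal $\sigma$ if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that
\begin{equation}
\label{e:iss}
\norm{\varphi_\sigma(t,x_0,v)}\le\beta(\norm{x_0},t)+\chi(\norm{v}_{[0,t]})\qquad\text{for all }x_0,\ v,\ t\ge0 .
\end{equation}
It is \emph{uniformly ISS} over a class of signals if one pair $\beta,\chi$ serves the whole class.
\end{definition}

\subsection{Properties of the family of systems}
Let $\P_S$ and $\P_U$ index the ISS and the non-ISS subsystems. We say that a map $(x_0,v)\mapsto\varphi(x_0,v)$ has \emph{degree at most $D$} if, for any inputs $v_1,\dots,v_p$, the map $(x_0,\theta)\mapsto\varphi(x_0,\sum_j\theta_jv_j)$ is a polynomial of degree at most $D$ on $\R^d\times\R^p$.

\begin{assumption}
\label{a:poly}
The solutions of each subsystem exist for all $t\ge0$, and there is an integer $D$ such that $\varphi_i(t,\cdot,\cdot)$ has degree at most $D$ for all $i\in\P$ and $t\ge0$.
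\end{assumption}

\begin{assumption}
\label{a:ctrl}
After a polynomial change of coordinates, one ISS subsystem, which we label $N$, has one of the forms
\begin{enumerate}[label=(\roman*)]
\item $f_N(x,v)=Ax+Bv$ with $(A,B)$ controllable;
\item $f_N(x,v)=g(x)+Bv$ with $\operatorname{rank}B=d$.
\end{enumerate}
\end{assumption}

From now on we work in these coordinates.

\begin{remark}
Assumption \ref{a:poly} concerns each subsystem separately. It holds if each subsystem is linear, or is a cascade of linear systems with polynomial couplings, in its \emph{own} polynomial coordinates. No relation between these coordinate systems is required.
\end{remark}

The next property is the hypothesis of \cite{KCL} when all transitions are allowed. We do not assume it.

\begin{definition}
The family has \emph{linearly comparable ISS-Lyapunov-like functions} if there are $C^1$ functions $V_i$, functions $\underline\alpha,\overline\alpha,\gamma\in\mathcal K_\infty$, a constant $\mu\ge1$, and real numbers $\lambda_i$, positive for $i\in\P_S$, such that for all $x,u,i,j$
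\begin{gather*}
\underline\alpha(\norm x)\le V_i(x)\le\overline\alpha(\norm x),\qquad V_j(x)\le\mu V_i(x),\\
\langle\nabla V_i(x),f_i(x,u)\rangle\le-\lambda_iV_i(x)+\gamma(\norm u).
\end{gather*}
\end{definition}

\begin{definition}
For $k\ge1$ let $\Delta(k)$ be the largest degree of $\varphi_\sigma(t,\cdot,\cdot)$ over all $t\ge0$ and all $\sigma$ with fewer than $k$ switches in $]0,t[$, that is, with at most $k$ holding intervals. The \emph{algebraic entropy} of the family is
\[
h:=\lim_{k\to+\infty}\frac1k\ln\Delta(k)\in[0,\ln D].
\]
\end{definition}

The limit exists because $\Delta(k+k')\le\Delta(k)\Delta(k')$. A polynomial change of coordinates alters $\Delta$ by a bounded factor, so it affects neither $h$ nor the boundedness of $\Delta$.

\subsection{Properties of the switching signal}
Let $\Ns(s,t)$ count the switches of $\sigma$ in $]s,t]$. Fix an arbitrary $\Tb>0$, and call $\sigma$ \emph{admissible} if no holding time of a non-ISS subsystem exceeds $\Tb$. This is no restriction when $\P_U=\emptyset$.

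\begin{definition}
A \emph{budget} is a nondecreasing function $\rho:[0,+\infty[\to[0,+\infty[$. For $\Nb>0$, let $\mathcal S(\rho,\Nb)$ be the class of admissible signals with
\[
\Ns(s,t)\le\Nb+\rho(t-s)\qquad\text{for all }0\le s<t .
\]
The family \emph{tolerates} $\rho$ if, for every $\Nb$, the system \eqref{e:sys} is uniformly ISS over $\mathcal S(\rho,\Nb)$.
\end{definition}

Average dwell time $\tau_a$ is the budget $\rho(s)=s/\tau_a$.

We also need a supply of test signals. For $k\ge1$ and $S\in\,]0,+\infty[^{kN}$, let $\sigma_S$ be the periodic signal that in one period runs $k$ times through $1,\dots,N$, with holding times $S_1,\dots,S_{kN}$. We call $\sigma_S$ \emph{$\tau$-slow} if it is admissible and all holding times of ISS subsystems are at least $\tau$.

\section{Main Results}
\label{s:mainres}
The first theorem describes the families that admit an average dwell time.

\begin{theorem}
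\label{t:adt}
Under Assumptions \ref{a:poly} and \ref{a:ctrl} the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $\tau>0$ such that \eqref{e:sys} is ISS for each $\tau$-slow signal $\sigma_S$, with $\beta$ and $\chi$ allowed to depend on the signal.
\item The family tolerates $\rho(s)=s/\tau_a$ for some $\tau_a>0$.
\item The family has linearly comparable ISS-Lyapunov-like functions.
\item After a linear change of coordinates the state splits into blocks $x=(x_1,\dots,x_r)$ such that every subsystem $i$ has the form
\begin{equation}
\label{e:cascade}
\dot x_l=A_{il}x_l+p_{il}(x_1,\dots,x_{l-1},v),\qquad l=1,\dots,r,
\end{equation}
with constant matrices $A_{il}$ and polynomial maps $p_{il}$.
\item The sequence $\Delta$ is bounded.
\end{enumerate}
If these conditions fail, there is $k$ such that, for Lebesgue almost every $S\in\,]0,+\infty[^{kN}$, the system \eqref{e:sys} is not ISS for $\sigma_S$.
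\end{theorem}

The second theorem says what replaces average dwell time for all other families.

\begin{theorem}
\label{t:tri}
Under Assumptions \ref{a:poly} and \ref{a:ctrl} exactly one of the following holds.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $\Delta$ is bounded, and the family tolerates a linear budget $s/\tau_a$.
\item $\Delta$ is unbounded and $\Delta(k)=O(k^d)$. The family tolerates $\rho$ if and only if
\[
\liminf_{s\to+\infty}\frac{\rho(s)}s=0 .
\]
\item $h>0$. The family
\[
\text{tolerates $\rho$ if }\ \limsup_{s\to+\infty}\frac{\rho(s)}{\ln s}<\frac1h,\qquad
\text{and does not if }\ \liminf_{s\to+\infty}\frac{\rho(s)}{\ln s}>\frac1h .
\]
In the latter case there are $\Nb$, a signal in $\mathcal S(\rho,\Nb)$ and a bounded input for which \eqref{e:sys} has an unbounded solution.
\end{enumerate}
\end{theorem}

Both theorems are proved in \S\ref{s:proofs}.

\begin{remark}
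In cases (II) and (III) the threshold involves neither $\Tb$ nor any decay rate or gain of the subsystems. The reason in case (III) is that, far from the origin, $k$ switches can multiply $\ln\norm x$ by about $e^{hk}$, whereas a rest of length $s$ subtracts only a multiple of $s$. The two effects balance at $k\approx(\ln s)/h$. The main work is to show that this algebraic growth is attained along a real trajectory with a bounded input.
\end{remark}

\begin{remark}
The step from (a) to (d) rests on Bernstein's inequality. It shows that if solutions are bounded, then the multipliers of every forced periodic orbit are at most the degree of the period map, \emph{however large the input is}. The trace of the monodromy matrix is then a bounded polynomial, and hence constant.
\end{remark}

\begin{remark}
Condition (d) can be tested by linear algebra. Expand the Jacobians $\partial_xf_i(x,u)$ in monomials and form the unital algebra generated by their matrix coefficients. Then (d) holds exactly when the coefficients of the nonconstant monomials generate a nilpotent ideal of this algebra; see the end of \S\ref{ss:adt}.
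\end{remark}

\section{Examples}
\label{s:ex}
Consider the plant $\dot x_1=x_2+\vartheta_\sigma x_1^2$, $\dot x_2=u+v$, with $\vartheta_1=1$ and $\vartheta_2=0$. In each mode apply the linearizing feedback that places both poles at $-1$. The closed loops are
\[
f_1(x,v)=\begin{pmatrix}x_2+x_1^2\\-x_1-2(1+x_1)(x_2+x_1^2)+v\end{pmatrix},\qquad
f_2(x,v)=\begin{pmatrix}x_2\\-x_1-2x_2+v\end{pmatrix}.
\]
The second is a controllable system $Ax+Bv$ with $A$ Hurwitz, and $T(x)=(x_1,x_2+x_1^2)$ carries the first onto it. So both are ISS and our assumptions hold.

A solution with $k$ holding intervals is a composition of linear solutions and at most $k+1$ factors $T^{\pm1}$, so $\Delta(k)\le2^{k+1}$. For the reverse bound, take a pair of polynomials whose second entry has the larger degree. The $(1,2)$ entry of $e^{SA}$ is $Se^{-S}\ne0$, so applying $T^{\pm1}\circ e^{SA}$ doubles the degree and again leaves the larger degree in the second entry. Hence $h=\ln2$. No average dwell time guarantees ISS for this pair. It tolerates $c\log_2(1+s)$ for every $c<1$ and for no $c>1$.

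For case (II), take $d=m=3$ and
\[
f_1(x,v)=-x+v+(0,\;x_1x_3,\;0)^\top,\qquad f_2(x,v)=-x+v+(0,\;0,\;x_1x_2)^\top .
\]
Each subsystem is an ISS cascade in its own ordering of the variables, and both assumptions hold. Each holding interval raises the degree by at most one, so $h=0$. On the other hand $\tr(\partial_xf_1\,\partial_xf_2)=3+x_1^2$, while \eqref{e:cascade} would make this trace constant. This family therefore tolerates every sublinear budget and no linear one.

\section{Discussion}
\label{s:discussn}
Within our class, Theorem \ref{t:adt} shows that the linear comparability required in \cite{VCL,ML,KCL} holds exactly for the cascades \eqref{e:cascade}. It also shows that no other method can produce an average dwell time for any further family of the class. For the cascades themselves the problem is a linear one.

\begin{proposition}
\label{p:linear}
A family of the form \eqref{e:cascade} tolerates $\rho$ if and only if, for all $l$ and $\Nb$, the system $\dot z=A_{\sigma(t)l}z$ is uniformly exponentially stable over $\mathcal S(\rho,\Nb)$.
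\end{proposition}

The first example of \S\ref{s:ex} is an instance of a general obstruction. Consider the plants
\begin{equation}
\label{e:sf}
\dot\xi_j=\xi_{j+1}+\phi_{ij}(\xi_1,\dots,\xi_j)\quad(j<d),\qquad\dot\xi_d=\phi_{id}(\xi)+u+v,\qquad i\in\P,
\end{equation}
where the $\phi_{ij}$ are polynomials vanishing at $0$. Let $T_i(\xi)$ consist of $\xi_1$ and its first $d-1$ derivatives along plant $i$. Close loop $i$ by the feedback that makes $z=T_i(\xi)$ obey $\dot z=A_iz+e_dv$, where $A_i$ is a Hurwitz companion matrix and $e_d$ is the last basis vector.

\begin{proposition}
\label{p:sf}
This closed-loop family tolerates some average dwell time if and only if all the maps $T_i\circ T_N^{-1}$ are linear.
\end{proposition}

\begin{remark}
The criterion does not involve the matrices $A_i$. If two linearizing coordinate systems differ nonlinearly, no choice of poles and no average dwell time guarantees ISS. A sufficiently small logarithmic budget always does, by Theorem \ref{t:tri}.
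\end{remark}

\section{Concluding remarks}
\label{s:concln}
Under Assumptions \ref{a:poly} and \ref{a:ctrl}, the number of switches compatible with ISS is governed by the growth of the degree of the solutions. Bounded degree gives average dwell time, polynomial growth gives all sublinear budgets, and exponential growth gives the threshold $(\ln s)/h$. We have not treated budgets at this threshold, or budgets that oscillate across it. The stability estimate of Proposition \ref{p:suff} does not use Assumption \ref{a:ctrl}, but our instability arguments do, and we do not know the classification without it.

\section{Proofs}
\label{s:proofs}
The letter $C$ denotes constants that may change from line to line. A \emph{solution map} is a polynomial map $x\mapsto\varphi_\sigma(t,x,v)$. On polynomials of bounded degree all norms are equivalent, pointwise convergence is convergence of coefficients, and composition is continuous. We use these facts freely.

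Let $\tl_b(x):=x+b$. For a constant input $u$ let $\Phi_i^{S,u}:=\varphi_i(S,\cdot,u)$. This is a polynomial in $(x,u)$ whose coefficients are analytic in $S\ge0$, because they are fixed linear combinations of finitely many solutions of a polynomial differential equation.

\subsection{Two facts about the subsystems}
\begin{lemma}
\label{l:mode}
For every $R$ there are $K,\lambda>0$ with the following property. Let $\norm v\le R$, $i\in\P$ and $t\ge0$, with $t\le\Tb$ if $i\in\P_U$. Then the constant term of $\varphi_i(t,\cdot,v)$ is bounded by $K$, and its other coefficients are bounded by $Ke^{-\lambda t}$.
\end{lemma}
\begin{proof}
Let $i\in\P_U$ and $\norm x\le1$. By Gronwall's inequality, $\theta\mapsto\varphi_i(t,\theta x,\theta v)$ is bounded by $1$ on an interval around $0$ that depends only on $R$ and $\Tb$. Being a polynomial of degree at most $D$, it is uniformly bounded at $\theta=1$. This suffices, since $t\le\Tb$.

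Let $i\in\P_S$ satisfy \eqref{e:iss}. For $M\ge1$ the polynomial $x\mapsto\varphi_i(t,Mx,v)$ is bounded on the unit ball by $\beta(M,t)+\chi(R)$. Taking $M=1$ bounds all coefficients of $\varphi_i(t,\cdot,v)$. For general $M$, the nonconstant ones are at most $C(\beta(M,t)+\chi(R))/M$. Since $M$ is arbitrary, they tend to zero as $t\to+\infty$, uniformly in $v$.

Choose $t_0$ such that $\norm{\partial_x\varphi_i(t_0,x,v)}\le\frac12$ whenever $\norm x\le\beta(1,0)+\chi(R)$ and $\norm v\le R$. Solutions starting in the unit ball stay in this larger ball. The chain rule gives $\norm{\partial_x\varphi_i(t,x,v)}\le C2^{-t/t_0}$ for $\norm x\le1$, which bounds the nonconstant coefficients as claimed.
\end{proof}

\begin{lemma}
\label{l:steer}
Let $S>0$ and $a,b\in\R^d$. There are inputs $v_n$ such that the maps $\varphi_N(S,\cdot,v_n)$ converge to $\tl_b\circ\Phi_N^{S,0}$ and agree with it at $a$.
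\end{lemma}
\begin{proof}
In case (i) of Assumption \ref{a:ctrl}, controllability gives an input for which the two maps are equal. In case (ii), let $\bar x(t)=\varphi_N(t,a,0)$ and $\theta_n(t)=\max\{0,1-n(S-t)\}$ for $n>1/S$. Using a right inverse of $B$, choose $v_n$ with
\[
Bv_n=\dot\theta_nb+g(\bar x)-g(\bar x+\theta_nb).
\]
The solution from $a$ is then $\bar x+\theta_nb$. For any other solution $x$, the input vanishes up to time $S-1/n$. After that time, $x-\theta_nb$ solves an equation whose right-hand side is locally bounded uniformly in $n$, so it changes by $O(1/n)$. This gives pointwise convergence.
\end{proof}

\subsection{Proof of Theorem \ref{t:adt}}
\label{ss:adt}
Let $E\ge1$ bound the degrees of the $f_i$.

\emph{(d)$\Rightarrow$(c).} This is a weighted-sum construction of the usual kind for cascades; compare \cite{ZT}. For $i\in\P_S$ each $A_{il}$ is Hurwitz, as one sees by setting $v$ and $x_1,\dots,x_{l-1}$ to zero. Let $q_{il}(x_l)$ be a quadratic Lyapunov function for $A_{il}$, and put
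\[
n_l=E^{r-l},\qquad U_{il}=q_{il}+q_{il}^{\,n_l}.
\]
By Young's inequality there is $a>0$ such that, along subsystem $i$,
\[
\dot U_{il}\le-aU_{il}+C\bigl(\norm{p_{il}}^2+\norm{p_{il}}^{2n_l}\bigr)
\le-aU_{il}+C\sum_{j<l}U_{ij}+C\bigl(\norm v^2+\norm v^{2E^r}\bigr).
\]
The second step uses $p_{il}(0)=0$ and $En_l\le n_j$ for $j<l$. For $i\in\P_U$ take $q_{il}=\norm{x_l}^2$; the same bound holds with $-a$ replaced by a positive constant. For small $\varepsilon>0$ the functions $V_i=\sum_l\varepsilon^lU_{il}$ satisfy the required differential inequalities. Each lies between two constant multiples of $\sum_l(\norm{x_l}^2+\norm{x_l}^{2n_l})$, so (c) holds.

\emph{(c)$\Rightarrow$(b).} This is the standard estimate \cite{VCL,ML}. Put $\lambda=\min_{i\in\P_S}\lambda_i$ and $K=\mu\exp((\lambda+\max_i\abs{\lambda_i})\Tb)$. For admissible $\sigma$,
\[
V_{\sigma(t)}(x(t))\le K^{\Ns(0,t)+1}e^{-\lambda t}V_{\sigma(0)}(x_0)+\gamma(\norm v_{[0,t]})\int_0^tK^{\Ns(s,t)+1}e^{-\lambda(t-s)}\,ds .
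\]
Any $\tau_a>(\ln K)/\lambda$ will do.

\emph{(b)$\Rightarrow$(a).} A $\tau$-slow signal satisfies $\Ns(s,t)\le N+N(t-s)/\tau$. Take $\tau=N\tau_a$.

\emph{(d)$\Rightarrow$(e).} By variation of constants and induction, block $l$ of every solution has degree at most $E^l$.

For the remaining implications, say that $\sigma$ has \emph{property (B)} if for each input $v$ and each $R$ the set $\{\varphi_\sigma(t,x_0,v):t\ge0,\ \norm{x_0}\le R\}$ is bounded. ISS implies (B).

\emph{Condition (e) implies (B) for all $\tau$-slow signals when $\tau$ is large.} Let $\beta,\chi$ belong to subsystem $N$, and put $R_0=\chi(1)+1$. By Lemma \ref{l:mode} there is $R_1$ such that solutions with $\norm{x_0}\le R_0$ and $\norm v\le1$ stay in the ball of radius $R_1$ during the first $N$ holding intervals of any admissible signal. Choose $\tau$ with $\beta(R_1,\tau)\le1$. Each pass through $1,\dots,N$ then ends in the ball of radius $R_0$, so these solutions are bounded by $R_1$ for all time. For arbitrary $x_0$ and $v$, the polynomial $\theta\mapsto\varphi_\sigma(t,\theta x_0,\theta v)$ is therefore bounded by $R_1$ on an interval around $0$ that depends only on bounds for $\norm{x_0}$ and $\norm v$. Its degree is at most $\sup\Delta$, so its value at $\theta=1$ is bounded independently of $t$.

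For every $k$, the vectors $S$ that give $\tau$-slow signals form a set of positive measure. Hence (a)$\Rightarrow$(d), (e)$\Rightarrow$(d) and the last assertion of the theorem all follow from the next claim.

\emph{Claim: if, for every $k$, the set of $S\in\,]0,+\infty[^{kN}$ for which $\sigma_S$ has property (B) is not a null set, then (d) holds.}

Fix $k$, and relabel the entries of $S$ as $S_{ji}$, for pass $j$ and subsystem $i$. Put
\[
F=F_k\circ\dots\circ F_1,\qquad
F_j=\tl_{b_j}\circ\Phi_N^{S_{jN},0}\circ\Phi_{N-1}^{S_{j,N-1},u_{j,N-1}}\circ\dots\circ\Phi_1^{S_{j1},u_{j1}},
\]
and let $\Theta_S(x,u,b)=\tr\partial_xF(x)$. This is a polynomial in $(x,u,b)$ whose coefficients are analytic in $S$. It does not involve $b_k$.

Suppose that $\sigma_S$ has property (B), and fix $(x,u,b)$. Change $b_k$ so that $F(x)=x$. By Lemma \ref{l:steer}, $F$ is a limit of solution maps $G$ over one period of $\sigma_S$, each satisfying $G(x)=x$. Fix such a $G$ and repeat its input periodically. By (B), the iterates $G^q$ are bounded on the unit ball around $x$ by a constant independent of $q$. Their degrees are at most $D^{kNq}$.

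Bernstein's inequality \cite{BE} states that $\abs{p'(0)}\le(\deg p)\max_{[-1,1]}\abs p$ for every real polynomial $p$. Applied on lines through $x$, it gives
\[
\norm{(\partial_xG(x))^q}\le CD^{kNq}\qquad\text{for all }q .
\]
So $\partial_xG(x)$ has spectral radius at most $D^{kN}$. Letting $G\to F$ yields $\abs{\Theta_S(x,u,b)}\le dD^{kN}$. Thus the polynomial $\Theta_S$ is constant. An analytic function that vanishes on a non-null set vanishes identically, so $\Theta_S$ is constant for every $S\in[0,+\infty[^{kN}$.

Now set all durations but one in each pass to zero, and use $x$ and the translations to prescribe the starting points of the passes. For any $i_1,\dots,i_k$ we find that the trace of
\[
\partial_x\Phi_{i_k}^{s_k,u_k}(a_k)\cdots\partial_x\Phi_{i_1}^{s_1,u_1}(a_1)
\]
does not depend on the points $a_j$ or the inputs $u_j$. Here $u_j=0$ if $i_j=N$. Differentiate once in each $s_j$ at $0$, write $J_i=\partial_xf_i$, and note that $J_N$ does not depend on the input. It follows that
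\begin{equation}
\label{e:trace}
\tr\bigl(J_{i_k}(a_k,u_k)\cdots J_{i_1}(a_1,u_1)\bigr)\ \text{ is independent of all }a_j,u_j .
\end{equation}

Let $\mathcal A$ be the unital algebra generated by all the matrices $J_i(a,u)$, and let
\[
\mathcal R=\{X\in\mathcal A:\tr(XY)=0\text{ for all }Y\in\mathcal A\}.
\]
This is a two-sided ideal. Its elements are nilpotent, since all their powers have trace zero. A nil ideal of a finite-dimensional algebra is nilpotent, so there is a least $r$ with $\mathcal R^r=0$. By \eqref{e:trace}, $J_i(a,u)-J_i(0,0)\in\mathcal R$. Choose linear coordinates in which $\mathcal R^l\R^d=\{x_1=\dots=x_l=0\}$ for each $l$. The elements of $\mathcal A$ are then block lower triangular, and those of $\mathcal R$ have zero diagonal blocks. So every $J_i$ is block lower triangular with constant diagonal blocks, which is \eqref{e:cascade}. \qed

\begin{remark}
Triangularization from products of Jacobians at independent points appears in \cite{vdEH}, for nilpotent Jacobians. The implication (e)$\Rightarrow$(d) is a relative of Crouch's theorem on realizations of finite Volterra series \cite{Crouch}.
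\end{remark}

\subsection{Blocks and their degrees}
Choose linear coordinates and a splitting $x=(x_1,\dots,x_r)$ into nonempty blocks such that block $l$ of every $f_i$ depends only on $x_1,\dots,x_l$ and $v$. Take $r$ as large as possible; $r=1$ is allowed. When $l$ is fixed we write
\[
y=(x_1,\dots,x_{l-1}),\qquad z=x_l\in\R^n .
\]
Block $l$ of a solution map $F$ has the form $F_l(y,z)$. We call $z\mapsto F_l(y,z)$ its \emph{fibre map} over $y$.

Let $\delta(k)$ be the largest degree of a fibre map, over all $l$, all $y$, and all solution maps with at most $k$ holding intervals. Put $\delta(0)=1$ and $\Sigma(k)=\sum_{0\le j\le k}\delta(j)$ for real $k\ge0$. Part (i) of the next lemma is an analogue of a known formula for a single fibred map; see \cite{BvS}.

\begin{lemma}
\label{l:deg}
\textup{(i)} $e^{hk}\le\delta(k)\le\Delta(k)$ for all $k\ge1$. \textup{(ii)} If $\delta$ is bounded, then $\Delta(k)=O(k^r)$.
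\end{lemma}
\begin{proof}
Define $\Delta_l$ as $\Delta$ was defined, but for block $l$ alone, and let $\Delta_{<l}=\max\{1,\Delta_1,\dots,\Delta_{l-1}\}$.

(i) The upper bound is clear. Splitting off the last $k$ holding intervals gives
\[
\Delta_l((j+1)k)\le\delta(k)\Delta_l(jk)+\Delta(k)\Delta_{<l}(jk).
\]
By induction on $l$, $\Delta_l(jk)=O(j^l\delta(k)^j)$ as $j\to+\infty$. Hence $hk\le\ln\delta(k)$.

(ii) Let $\bar\delta=\sup\delta$. Block $l$ of a solution with $k$ holding intervals is a composition $\psi_k\circ\dots\circ\psi_1$ of fibre maps. The coefficients of each $\psi_j$ have degree at most $D\Delta_{<l}(k)$ in $(y(0),v)$. Each partial composition $\psi_k\circ\dots\circ\psi_{j+1}$ has degree at most $\bar\delta$ in $z$. Substituting $\psi_j$ into it therefore raises the degree of the coefficients by at most $\bar\delta D\Delta_{<l}(k)$. Thus $\Delta_l(k)\le\bar\delta+k\bar\delta D\Delta_{<l}(k)$, and induction on $l$ finishes the proof.
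\end{proof}

\begin{proposition}
\label{p:suff}
If $\Sigma(\Nb+\rho(s))=o(s)$ as $s\to+\infty$ for every $\Nb$, then the family tolerates $\rho$.
\end{proposition}
\begin{proof}
Fix $\Nb$ and $R$, and consider all solutions with $\sigma\in\mathcal S(\rho,\Nb)$ and $\norm{x_0},\norm v\le R$.

\emph{Step 1: these solutions are uniformly bounded.} By induction on $l$, assume that $y(\cdot)$ is uniformly bounded. Fix $t$, let $\tau_1<\dots<\tau_k$ be the switching instants in $]0,t]$, and put $\tau_0=0$ and $\tau_{k+1}=t$. Let $\psi_j$ be the fibre map over $y(\tau_j)$ for the interval $[\tau_j,\tau_{j+1}]$. Put $P_j=\psi_k\circ\dots\circ\psi_j$ and $P_{k+1}=\mathrm{id}$, so that $\deg P_j\le\delta(k-j+1)$.

For a polynomial map $P$, let $[P]$ be the sum of the absolute values of the nonconstant coefficients, maximized over the components. Let $\abs\cdot_\infty$ be the maximum norm. By Lemma \ref{l:mode} there are uniform constants $K\ge\max\{2,R\}$ and $\lambda>0$ with
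\[
\abs{\psi_j(0)}_\infty+[\psi_j]\le K,\qquad[\psi_j]\le Ke^{-\lambda(\tau_{j+1}-\tau_j)} .
\]
If $\deg P\le e$, then expanding each monomial gives $[P\circ\psi_j]\le eK^{e-1}[P][\psi_j]$. Since $e\le K^e$, iteration yields
\[
[P_j]\le K^{2\Sigma(k-j)}\exp(-\lambda(t-\tau_j)),\qquad0\le j\le k .
\]
We have the telescoping identity
\[
z(t)=\psi_k(0)+\bigl(P_0(z(0))-P_0(0)\bigr)+\sum_{j=1}^k\bigl(P_j(\psi_{j-1}(0))-P_j(0)\bigr).
\]
The term involving $P_j$ is bounded by $K^{\deg P_j}[P_j]$. Also $k-j\le\Nb+\rho(t-\tau_j)$ and $K^{\Sigma(k-j+1)}\ge2^{k-j}$. Therefore
\begin{align*}
\abs{z(t)}_\infty&\le K+\sum_{j=0}^kK^{2\Sigma(k-j+1)}\exp(-\lambda(t-\tau_j))\\
&\le K+\sum_{j=0}^k2^{-(k-j)}\sup_{s\ge0}K^{3\Sigma(\Nb+1+\rho(s))}\exp(-\lambda s).
\end{align*}
The supremum is finite by hypothesis, which completes the induction.

\emph{Step 2: uniform ISS.} Let $\Psi(t,s)$ be the transition matrix of the variational equation along one of these solutions. By Step 1 and Lemma \ref{l:mode}, $\norm{\Psi(t,s)}\le C^{\Ns(s,t)+1}e^{-\lambda(t-s)}$. The hypothesis implies $\rho(s)=o(s)$, so
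\begin{equation}
\label{e:var}
\norm{\Psi(t,s)}\le M(R)e^{-\kappa(R)(t-s)} .
\end{equation}
We may take $M$ and $\kappa$ positive and continuous, with $M$ increasing and $\kappa$ decreasing. Differentiating $\varphi_\sigma(t,0,\theta v)$ in $\theta\in[0,1]$ and using \eqref{e:var} gives $\norm{\varphi_\sigma(t,0,v)}\le M_1(\norm v)\norm v$, for a continuous increasing $M_1$. Differentiating $\varphi_\sigma(t,\theta x_0,v)$ and taking $R=\max\{\norm{x_0},\norm v\}$ gives
\[
\norm{\varphi_\sigma(t,x_0,v)-\varphi_\sigma(t,0,v)}\le M(\norm{x_0})\norm{x_0}e^{-\kappa(\norm{x_0})t}+M(\norm v)\norm v .
\]
By causality, these two bounds imply \eqref{e:iss}, uniformly in $\sigma$.
\end{proof}

\subsection{From degree to growth}
A polynomial of high degree can be small at a distant point. The next two lemmas show that the number of switches needed to reach a point where it is large does not depend on the degree.

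In the first lemma, $\omega$ is equivalent to H\"ormander's function $\widetilde P$, and studying such functions by semialgebraic methods is classical \cite{Hormander}. What matters here is that the exponent is proportional to the degree. We use two standard facts; see \cite{vdD} and \cite[Appendix A.2]{Hormander}. A semialgebraic surjection has a semialgebraic section. A semialgebraic function of $\xi$ either vanishes for large $\xi$ or is asymptotic to $c\xi^w$ with $c\ne0$.

\begin{lemma}
\label{l:translate}
Let $P$ be a real polynomial of degree $e\ge1$ on $\R^n$. There are a nonzero linear form $\ell$, a finite set $\mathcal B\subset\R^n$ and a constant $C$ such that
\[
\abs{\ell(z)}^{e/(2n^2)}\le C\Bigl(1+\max_{b\in\mathcal B}\abs{P(z+b)}\Bigr)\qquad\text{for all }z\in\R^n .
\]
\end{lemma}
\begin{proof}
The translates of $P$ span a finite-dimensional space $\mathcal E$. Choose $\mathcal B\ni0$ such that the polynomials $P_b=P(\cdot+b)$, $b\in\mathcal B$, form a basis, and put $\omega=1+\max_b\abs{P_b}$. We can write $P_b(z+z')=\sum_{b'}c_{bb'}(z')P_{b'}(z)$. Evaluating at finitely many values of $z$ and solving for the coefficients shows that $c_{bb'}\in\mathcal E$. Hence
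\begin{equation}
\label{e:submult}
\omega(z+z')\le C\omega(z)\omega(z').
\end{equation}

For $c\in\R^n$, let $\deg_cP$ be the largest order of a derivative of $P$ in the direction $c$ that is not identically zero. For any basis of $\R^n$ these numbers add up to at least $e$. So the vectors $c$ with $\deg_cP<e/n$ do not span $\R^n$. Let $\ell\ne0$ vanish on all of them.

Put $q=e/(2n^2)$, and suppose that $\abs\ell^q/\omega$ is unbounded. Then $\ell$ is unbounded on the semialgebraic set $\{\omega\le\abs\ell^q\}$. After changing the sign of $\ell$ if necessary, there is a semialgebraic curve $\zeta$ with
\[
\ell(\zeta(\xi))=\xi,\qquad\omega(\zeta(\xi))\le\xi^q\qquad\text{for large }\xi .
\]
By Gaussian elimination, the span of the germs at $+\infty$ of the components of $\zeta$ has a basis with pairwise distinct growth exponents. Thus $\zeta=\bar\zeta+O(1)$, where
\[
\bar\zeta=\sum_{j=1}^p\zeta_jc_j,\qquad p\le n,\qquad c_j\in\R^n,\qquad\frac{\zeta_j(\xi)}{\xi^{w_j}}\to1,\qquad w_1>\dots>w_p>0 .
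\]
By \eqref{e:submult}, $\omega(\bar\zeta(\xi))=O(\xi^q)$.

Since $\ell(\zeta(\xi))=\xi$, some index $j_0$ has $w_{j_0}\ge1$ and $\ell(c_{j_0})\ne0$. Then $\deg_{c_{j_0}}P\ge e/n$. So for a suitable $a\in\R^n$ the polynomial $Q(t)=P(a+\sum_jt_jc_j)$ has degree at least $e/n$ in $t_{j_0}$. Give $t_j$ the weight $w_j$, and let $Q^*$ be the part of $Q$ of highest weight $w$. Then $w\ge e/n$.

Consider the map $\pi(s)=(s_1^{w_j}+\dots+s_p^{w_j})_{j\le p}$ on $]0,+\infty[^p$. Its Jacobian is invertible somewhere, because powers with distinct exponents are linearly independent. Its image thus has interior points, and we can fix $s$ with $Q^*(\pi(s))\ne0$. As $\xi\to+\infty$,
\[
\xi^{-w}P\bigl(a+\bar\zeta(s_1\xi)+\dots+\bar\zeta(s_p\xi)\bigr)\longrightarrow Q^*(\pi(s))\ne0 .
\]
By \eqref{e:submult}, however, this value of $P$ is $O(\xi^{pq})$, and $pq\le e/(2n)<w$. This is a contradiction.
\end{proof}

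Fix a block $l$. An \emph{elementary map} is a map $z\mapsto\psi(z+b)$, where $b\in\R^n$ and $\psi$ is a fibre map of some $\Phi_i^{S,u}$.

\begin{lemma}
\label{l:spread}
For every nonzero linear form $\ell$ on $\R^n$ there is a finite set $\mathcal G$ of compositions of at most $n-1$ elementary maps such that
\[
1+\norm z\le C\Bigl(1+\max_{G\in\mathcal G}\abs{\ell(G(z))}\Bigr)^{D^{n-1}}\qquad\text{for all }z\in\R^n .
\]
\end{lemma}
\begin{proof}
We construct, for $p=1,\dots,n$, a space $L_p$ of linear forms of dimension $p$ and a finite set $\mathcal G_p$ of compositions of at most $p-1$ elementary maps. They will have the property that every form in $L_p$ is bounded by a multiple of $\Omega_p^{D^{p-1}}$, where $\Omega_p=1+\max_{G\in\mathcal G_p}\abs{\ell\circ G}$. Start with $L_1=\R\ell$ and $\mathcal G_1=\{\mathrm{id}\}$.

Let $p<n$, and take linear coordinates $z=(z',z'')$ such that the entries of $z'$ span $L_p$. There are $\ell'\in L_p$ and a fibre map $\psi$ of some $\Phi_i^{S,u}$ such that $\ell'\circ\psi$ depends on $z''$. Otherwise, differentiation at $S=0$ would show that $\dot z'$ depends only on $(y,z',v)$ in every subsystem. Block $l$ could then be split, contrary to the maximality of $r$.

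Among the partial derivatives of $\ell'\circ\psi$ of all orders, including order zero, choose one of least degree that depends on $z''$, and call it $Q$. The first derivatives of $Q$ do not depend on $z''$, so $\partial Q/\partial z''$ is constant. Hence
\[
Q=Q_0(z')+\ell''(z''),\qquad\deg Q_0\le D,
\]
with $\ell''$ a nonzero linear form. The span of the translates of a polynomial is closed and so contains its derivatives. Thus $Q$ is a linear combination of finitely many functions $\ell'(\psi(z+b))$, and
\[
\abs{\ell''(z'')}\le\abs{Q(z)}+\abs{Q_0(z')}\le C\max_b\Omega_p(\psi(z+b))^{D^{p-1}}+C\,\Omega_p(z)^{D^p}.
\]
Put $L_{p+1}=L_p+\R\ell''$. Obtain $\mathcal G_{p+1}$ by adding to $\mathcal G_p$ the maps $G(\psi(\cdot+b))$ with $G\in\mathcal G_p$. The case $p=n$ is the lemma.
\end{proof}

\begin{lemma}
\label{l:expand}
Let $\varepsilon=1/(2d^2D^d)$ and $k\ge1$. There are a block $l$ and a finite set $\mathcal F$ of solution maps such that
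\begin{equation}
\label{e:expand}
(1+\norm z)^{\varepsilon\delta(k)}\le C\Bigl(1+\max_{F\in\mathcal F}\norm{F_l(0,z)}\Bigr)\qquad\text{for all }z\in\R^n .
\end{equation}
Each map in $\mathcal F$ has total duration less than $\Tb$ and at most $k+2d-1$ holding intervals.
\end{lemma}
\begin{proof}
Choose $l$ and a solution map $H$, with at most $k$ holding intervals, one of whose fibre maps has a component $P$ of degree $\delta(k)$. Approximate its input in $L^1$ by uniformly bounded piecewise constant inputs. The coefficients converge, so a nonzero leading coefficient stays nonzero. We may therefore assume that $H$ is a composition of maps $\Phi_i^{S,u}$ in which $i$ changes at most $k-1$ times.

Lemmas \ref{l:translate} and \ref{l:spread} give
\[
(1+\norm z)^{\varepsilon\delta(k)}\le C\Bigl(1+\max_{G\in\mathcal G,\,b\in\mathcal B}\abs{P(G(z)+b)}\Bigr).
\]
Each function $P(G(z)+b)$ is a component of $\widehat F_l(0,z)$ for a map of the form
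\[
\widehat F=H\circ\tl_{b_p}\circ\Phi_{i_p}^{S_p,u_p}\circ\dots\circ\tl_{b_1}\circ\Phi_{i_1}^{S_1,u_1}\circ\tl_{b_0},\qquad p\le n-1 .
\]
Here the translations shift $z$ as required, and move $y$ to the base point of the next fibre map. This is possible because the evolution of $y$ does not depend on $z$. It now suffices to show that $\widehat F$ is a finite linear combination of solution maps of the kind stated.

Replace each $\tl_{b_j}$ by $\tl_{b_j}\circ\Phi_N^{S_j',0}$, and treat all durations, including those inside $H$, as variables. We obtain an analytic function of the durations with values in a finite-dimensional space of polynomial maps, and $\widehat F$ is one of its values. Let $O$ be the open set where all durations are positive and their sum is less than $\Tb$. By analyticity, a linear functional that annihilates the values on $O$ annihilates all values. So $\widehat F$ lies in the span of the values on $O$.

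By Lemma \ref{l:steer}, each value on $O$ is a limit of solution maps with duration less than $\Tb$ and at most $k+2p+1\le k+2d-1$ holding intervals. Finite-dimensional subspaces are closed, so it lies in their span.
\end{proof}

\begin{proposition}
\label{p:unstable}
Suppose that $\Lambda:=\varepsilon\delta(k)/(2D)>1$. Then \eqref{e:sys} has an unbounded solution for some bounded input and some admissible signal satisfying
\begin{equation}
\label{e:count}
\Ns(s,t)\le(k+2d)\Bigl(2+\frac{\ln(1+t-s)}{\ln\Lambda}\Bigr)\qquad\text{for all }0\le s<t .
\end{equation}
\end{proposition}
\begin{proof}
Take $l$ and $\mathcal F$ from Lemma \ref{l:expand}. We alternate \emph{bursts}, which apply a map from $\mathcal F$, with \emph{rests} in subsystem $N$.

A burst that starts at $y=0$ ends at one of finitely many values of $y$. For each of them, Lemma \ref{l:steer} provides an input with which subsystem $N$ steers $y$ to $0$ in unit time, whatever the other blocks are. A rest of length $L\ge1$ applies this input and then the zero input. It therefore ends at $y=0$.

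We next bound the contraction during a rest. Let $\mathcal W$ be the span of $1$ and the components of the first $l$ blocks of all solution maps of subsystem $N$. This is a space of polynomials in $(y,z)$ of degree at most $D$, and it contains the coordinates. It is invariant under composition with these solution maps, and hence under differentiation along $f_N(\cdot,u)$ for each $u$. A vector $W$ formed from a basis of $\mathcal W$ thus satisfies a linear equation $\dot W=M(v)W$ along subsystem $N$, with $M$ affine in $v$. Solving this equation backwards shows that a rest of length $L$ takes $z$ to a point $z^+$ with
\begin{equation}
\label{e:rest}
1+\norm z\le Ce^{CL}(1+\norm{z^+})^D .
\end{equation}

Start with $y=0$. At stage $j=0,1,\dots$, apply a burst that attains the maximum in \eqref{e:expand} at the current $z$, and then a rest of length $\Lambda^j$. Let $\eta_j$ be the value of $\ln(1+\norm z)$ at the start of stage $j$. By \eqref{e:expand} and \eqref{e:rest},
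\[
\eta_{j+1}\ge2\Lambda\eta_j-C_0\Lambda^j,
\]
where $C_0$ does not depend on $j$ or on the initial state. Choose $\eta_0>\max\{C_0,0\}$. Induction gives $\eta_j\ge\eta_0\Lambda^j$, so the solution is unbounded.

The input is assembled from finitely many bounded pieces and stretches of zero input, so it is bounded. The signal is admissible, because bursts last less than $\Tb$ and $N\in\P_S$. Each burst contains at most $k+2d$ switching instants, counting its endpoints. An interval that meets $p\ge2$ bursts contains $p-1$ consecutive rests, so its length is at least $\Lambda^{p-2}$. This proves \eqref{e:count}.
\end{proof}

\begin{remark}
Doubly exponential escape is familiar for H\'enon maps \cite{FM}, and doubly exponential rates of contraction appear in the nonautonomous basins of \cite{Fornaess}. Those arguments rely on explicit forms of the maps. Lemma \ref{l:expand} takes their place here.
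\end{remark}

\subsection{Proof of Theorem \ref{t:tri}}
We first show that for any $h\ge0$,
\begin{equation}
\label{e:log}
\text{$\rho$ is tolerated if $\rho(s)\le c\ln s$ for large $s$, where $c>0$ and $ch<1$.}
\end{equation}
Choose $h'>h$ with $ch'<1$. Since $\delta\le\Delta$, we have $\Sigma(k)=O(e^{h'k})$. So $\Sigma(\Nb+\rho(s))=O(s^{ch'})=o(s)$, and Proposition \ref{p:suff} applies.

\emph{Suppose that $\Delta$ is bounded.} Then (I) holds by Theorem \ref{t:adt}.

\emph{Suppose that $\Delta$ is unbounded and $h=0$.} By \eqref{e:log} all logarithmic budgets are tolerated. Proposition \ref{p:unstable} then forces $\delta(k)\le2D/\varepsilon$ for all $k$. By Lemma \ref{l:deg}(ii), $\Delta(k)=O(k^d)$. Moreover $\Sigma(k)=O(k)$, so every budget that is $o(s)$ is tolerated, by Proposition \ref{p:suff}.

If only $\liminf\rho(s)/s=0$, cover an arbitrary interval by intervals of length $s_0$. This shows that $\mathcal S(\rho,\Nb)\subset\mathcal S(\tilde\rho,\Nb)$, where
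\[
\tilde\rho(s)=\inf_{s_0>0}\bigl(\Nb+\rho(s_0)\bigr)\Bigl(1+\frac s{s_0}\Bigr)=o(s).
\]
So $\rho$ is tolerated. If instead $\liminf\rho(s)/s>0$, then $\rho(s)\ge s/\tau_a-C$ for some $\tau_a$ and $C$. Tolerance of $\rho$ would then give condition (b) of Theorem \ref{t:adt}, which fails because $\Delta$ is unbounded. This proves (II).

\emph{Suppose that $h>0$.} The positive assertion in (III) follows from \eqref{e:log}. For the negative one, choose $c>1/h$ and $C$ with $\rho(s)\ge c\ln(1+s)-C$ for all $s$. By Lemma \ref{l:deg}(i), the number $\Lambda$ of Proposition \ref{p:unstable} satisfies
\[
\ln\Lambda\ge hk+\ln\frac{\varepsilon}{2D}.
\]
For large $k$ we thus have $\Lambda>1$ and $(k+2d)/\ln\Lambda\le c$. The signal of Proposition \ref{p:unstable} then lies in $\mathcal S(\rho,\Nb)$ for large $\Nb$. This proves (III). The three cases are mutually exclusive. \qed

\subsection{Proofs of the propositions of \S\ref{s:discussn}}
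\begin{proof}[Proof of Proposition \ref{p:linear}]
Suppose that $\rho$ is tolerated. Setting $v$ and $x_1,\dots,x_{l-1}$ to zero shows that the transition matrix of $\dot z=A_{\sigma(t)l}z$ tends to zero uniformly over $\mathcal S(\rho,\Nb)$. This class is invariant under time shifts, so the decay is exponential.

Conversely, uniform exponential stability of the diagonal blocks gives uniformly bounded solutions for bounded data, by induction on $l$. The variational equation is then block triangular, with uniformly exponentially stable diagonal blocks and bounded couplings. So \eqref{e:var} holds, and Step 2 of the proof of Proposition \ref{p:suff} gives uniform ISS.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sf}]
Component $j$ of $T_i$ is $\xi_j$ plus a polynomial in $\xi_1,\dots,\xi_{j-1}$. So $T_i$ is a polynomial change of coordinates, and both assumptions hold in the coordinates $z=T_N(\xi)$. If all $T_i\circ T_N^{-1}$ are linear, the family is linear in $z$, and Theorem \ref{t:adt} gives an average dwell time.

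Conversely, suppose that condition (d) of that theorem holds. In the coordinates $z$, every closed loop still has the strict-feedback form \eqref{e:sf}, without $u$. Hence each matrix $X=\partial_zf_i(z,0)-\partial_zf_i(0,0)$ is lower triangular. By (d) there are $A_N$-invariant subspaces $0=U_0\subset\dots\subset U_r=\R^d$ with $XU_j\subset U_{j-1}$.

An $A_N$-invariant subspace $U$ of dimension $p$ projects bijectively onto the first $p$ coordinates. Indeed, if these coordinates vanish for $a\in U$, then the first entry of $A_N^qa$ vanishes for $q<p$. By the Cayley--Hamilton theorem on $U$ it vanishes for all $q$, so $a=0$.

Now suppose that $XU_{j-1}=0$, and let $p=\dim U_{j-1}$. Since $X$ is lower triangular and the projection is onto, the first $p$ rows of $X$ vanish. The vectors of $XU_j\subset U_{j-1}$ therefore have their first $p$ coordinates equal to zero, so $XU_j=0$. By induction $X=0$. Thus every closed loop is linear in $z$. Since $T_i$ consists of $z_1$ and its derivatives along loop $i$, it is a linear function of $z$.
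\end{proof}

\end{document}
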